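# Fast Approximate Halfspace Emptiness Needs $n^{\Omega(1/\varepsilon^2)}$ Storage If and Only If Fast Partial Match Needs Exponential Storage

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimension reduction solves approximate halfspace range searching, with a fuzzy boundary of width $\varepsilon$, using fast queries and $n^{O(\varepsilon^{-2})}$ storage. We prove that, for emptiness queries, the optimality of this exponent is equivalent to the curse of dimensionality for partial match. We consider arbitrary randomized data structures with $n^{o(1)}$ query time and unrestricted preprocessing, and we ignore factors polynomial in the dimension. In this setting, approximate halfspace emptiness can be solved with $n^{o(\varepsilon^{-2})}$ storage if and only if partial match on strings of length $c\log n$ can be solved with $n^{o(c)}$ storage.

The latter is conjectured to be impossible. Under that conjecture, and for such query times, approximate range counting, approximate range reporting and $(1+\varepsilon)$-near neighbor searching all need $n^{\Omega(\varepsilon^{-2})}$ storage, and exact halfspace emptiness in fixed dimension $d$ needs $n^{\Omega(d)}$ storage. The main tool is a constant-rate code in which every sparse set of message bits is robustly determined by a small window of the codeword.

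## 1 Introduction

Let $P$ be a set of at most $n$ points in $\mathbb R^d$. A halfspace range query counts the points of $P$ in a given halfspace, reports them, or asks whether there are any. Even for the last version, *emptiness*, the classical solutions with logarithmic query time use about $n^{\lfloor d/2\rfloor}$ storage [3].

Chazelle, Liu and Magen [14] removed $d$ from the exponent by relaxing the problem. They place $P$ in the unit ball and let the algorithm classify as it pleases the points of the *fuzzy boundary*, which are those within distance $\varepsilon$ of the bounding hyperplane. Their structure has storage $dn^{O(\varepsilon^{-2})}$ and query time polynomial in $d$, $1/\varepsilon$ and $\log n$. Essentially the same exponent has stood since 1998 for $(1+\varepsilon)$-near neighbor searching with fast queries [17, 19]. In both cases it arises from projecting the query to $O(\varepsilon^{-2}\log n)$ bits and tabulating all the answers. Can a data structure of any other kind do better?

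We show that this is an older question in disguise. In the *partial match* problem we store at most $n$ strings of $\{0,1\}^m$, and a query asks whether one of them matches a pattern in $\{0,1,*\}^m$. We use its subset form, which is equivalent up to a factor of two in $m$: store at most $n$ subsets of $[m]$, and decide whether one of them is contained in a query set $q$. A table of size $2^m$ solves this problem. The curse of dimensionality for partial match is the conjecture that, once $m$ is much larger than $\log n$, fast queries require $2^{\Omega(m)}$ storage [12, 20]. The known structures with less storage have much slower queries [6, 13, 15].

We work on a RAM with words of logarithmic length, and each input coordinate occupies one word. Preprocessing time is unrestricted. The data structure may be randomized, and it must answer each fixed query correctly with probability at least $2/3$. Logarithms are in base two. We define two exponents.

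- $a(\varepsilon)$ is the infimum of the numbers $a\ge1$ such that approximate halfspace emptiness can be solved with $d^{O(1)}n^{a}$ storage and $d^{O(1)}n^{o(1)}$ query time.
- $b(c)$ is the infimum of the numbers $b\ge1$ such that partial match with $m\le c\log n$ can be solved with $O(n^b)$ storage and $n^{o(1)}$ query time.

In these definitions $\varepsilon$ and $c$ are fixed while $n$ grows, and the hidden constants may depend on them. We have $a(\varepsilon)=O(\varepsilon^{-2})$ and $b(c)\le c$. By the *partial match conjecture* we mean the statement $b(c)=\Omega(c)$. If it failed, then letting $c$ grow slowly would give, for infinitely many $n$ and some $m=\omega(\log n)$, storage $2^{o(m)}$ with query time $n^{o(1)}$.

**Theorem 1** *There is an absolute constant $C$ such that, for all $0<\varepsilon\le 1/C$ and $c\ge C$:*

*(i) if $c\ge\varepsilon^{-100}$, then $b(c)/c\le C\,\varepsilon^2a(\varepsilon)$;*

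*(ii) if $1/\varepsilon\ge Cc$, then $\varepsilon^2a(\varepsilon)\le C\,b(c)/c$.*

The theorem is unconditional. It says that the factor saved in the exponent of either problem carries over to the other, with only a constant loss.

If the infimum of either $\varepsilon^2a(\varepsilon)$ or $b(c)/c$ is zero, then applying (i) and (ii) in turn shows that both tend to zero. This proves the dichotomy below. A structure for counting or reporting also decides emptiness, and near neighbors are treated at the end of Section 2.

**Corollary 2** *Either $a(\varepsilon)=\Theta(\varepsilon^{-2})$ and $b(c)=\Theta(c)$, or $a(\varepsilon)=o(\varepsilon^{-2})$ and $b(c)=o(c)$. Under the partial match conjecture, each of the following needs $n^{\Omega(\varepsilon^{-2})}$ storage for $d^{O(1)}n^{o(1)}$ query time:*

- *approximate halfspace emptiness, counting and reporting;*
- *$(1+\varepsilon)$-near neighbor searching in the Hamming cube, or in $\ell_s$ for any fixed $1\le s<\infty$.*

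The same conjecture accounts for the cost of the exact problem. Let $h(d)\ge1$ be the storage exponent, defined as above for $n^{o(1)}$ query time, of exact halfspace emptiness in $\mathbb R^d$ when all coordinates and query coefficients are integers of absolute value at most $n$.

**Theorem 3** *There is an absolute constant $C$ such that $b(c)/c\le C\,h(d)/d$ whenever $d\ge C$ and $c\ge d^{21}$. Under the partial match conjecture, therefore, $h(d)=\Theta(d)$.*

For approximate counting we do not obtain an equivalence. We do show that proving its optimality would establish the curse for the counting version of partial match. Let $a_\#$ and $b_\#$ be the exponents of the two counting problems.

**Theorem 4** *There is an absolute constant $C$ such that $\varepsilon^2a_\#(\varepsilon)\le C\,b_\#(c)/c$ whenever $c\ge C$ and $1/\varepsilon\ge Cc^2$.*

All of these results remain true if $n^{o(1)}$ is replaced by $(\log n)^{O(1)}$ throughout. They do not address query times as large as $n^{0.99}$.

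The main work is in Theorem 1(i), which must create a margin where the input has none: a stored set may miss the query by a single element. We encode the query in $O(m)$ bits so that any sparse set of its bits is robustly determined by a *window* occupying a fraction $1/p$ of the encoding. A window has $2^{O(m/p)}$ possible contents, and we store as a point each content that certifies containment. The correct content has cosine $p^{-1/2}$ with the full encoding. Thus $\varepsilon\approx p^{-1/2}$, and an exponent $o(\varepsilon^{-2})$ gives storage $2^{o(m)}$.

Earlier evidence for the exponent $\varepsilon^{-2}$ concerned restricted data structures. Andoni, Indyk and Pătraşcu [5] proved that near neighbor searching with $t$ cell probes needs $n^{\Omega(1/(t\varepsilon^2))}$ storage. This bound is unconditional and tight for constant $t$, but it is vacuous once $t$ reaches $\varepsilon^{-2}$. Andoni et al. [7] proved tight tradeoffs in a model of hashing.

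Conditional bounds for general structures go back to Rubinstein [21], who used algebraic geometry codes to create a gap. The sharpest reduction of that kind known to us, by Abboud and Ron-Zewi [1], turns dimension $c\log n$ into a gap of about $c^{-2}$. This corresponds to an exponent of about $\varepsilon^{-1/2}$. Those reductions tolerate nearly linear query time. Ours exploits fast queries, which let us enlarge the point set by a large polynomial.

## 2 From Partial Match to Approximate Range Searching

We first construct the code. We then prove Theorem 1(i) when all the stored sets are small, and finally remove that assumption. Throughout, $m$ is sufficiently large in terms of the fixed parameters.

### 2.1 A Code with Robust Windows

We arrange the bits of the query in rows so that any sparse set of bits can be fetched from distinct rows. This is the usual construction of a batch code from an expander [18].

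**Lemma 5** *Let $m=RB$. There are three partitions of $[m]$, each into $R$ rows of size $B$, with the following property. The elements of any set $S\subseteq[m]$ with $|S|\le m/(100B^2)$ can be assigned to distinct rows, each to a row that contains it.*

*Proof.* Choose the partitions independently and uniformly. By Hall's theorem it suffices that, for every $1\le s\le R/(100B)$, no $s$ elements have all of their rows among $s$ of the $3R$ rows. For a given $s$, this fails with probability at most
$$\binom ms\binom{3R}s\Big(\frac sR\Big)^{3s}\le\Big(\frac{3e^2Bs}{R}\Big)^s<4^{-s}.$$
The sum over $s$ is less than one. ∎

Let $p\ge32$ be a power of two, and put
$$\lambda=4\log p,\qquad B=(p/8)^4\lambda,\qquad \delta=\frac1{100B^2}.$$
We identify subsets of $[m]$ with bit strings.

**Lemma 6** *For every large multiple $m$ of $B$ there is a map $E:\{0,1\}^m\to\{\pm1\}^D$, with $D\le2^{19}m$, that has the following property. Every $S\subseteq[m]$ with $|S|\le\delta m$ has a window $T_S\subseteq[D]$ of size $D/p$ such that, whenever $q$ and $q'$ differ somewhere on $S$, the words $E(q)$ and $E(q')$ differ on at least $1/16$ of $T_S$. The map can be evaluated in time $m^{O(1)}$ from a table of size $m^{O(1)}$.*

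It is essential that neither $2^{19}$ nor $1/16$ depends on $p$. The proof restricts a polynomial to a curve through the desired positions, as is done in probabilistically checkable proofs [8]. Suitable curves exist only over a field that is too large to tabulate at constant rate. We therefore tabulate over a subfield, and recover each value on the curve from a hyperplane. Recovering values over an extension field from values over a subfield is an idea used in multipoint evaluation [11].

*Proof.* Let $K=\mathbb F_p\subset F=\mathbb F_{p^4}$, so that an element of $F$ holds $\lambda$ bits. Take the $r=3m/B$ rows of Lemma 5.

*The curve.* Put $\ell=p^2$. Garcia and Stichtenoth [16] construct function fields $\mathcal T_1\subset\mathcal T_2\subset\cdots$ over $F=\mathbb F_{\ell^2}$ with these properties:

- $\mathcal T_1$ is rational, and each step is Galois of degree $\ell$;
- $\mathcal T_k$ has genus less than $\ell^k$;
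- $\ell^2-\ell$ rational places of $\mathcal T_1$ split completely throughout the tower.

Each step has a 2-group as its Galois group. So for every power of two $t$ there is an intermediate field of degree $t$ over $\mathcal T_1$. It has at least $(\ell^2-\ell)t$ rational places, and by the Hurwitz formula its genus $g$ is at most $\ell t$.

Choose the least $t$ with $(\ell^2-\ell)t\ge6r$. Then $g\le12r/(p^2-1)$, and since $p\ge32$,
$$(p+2)g\le r/2. \tag{1}$$
Fix distinct rational places $\infty,X_1,\dots,X_r,Z_1,\dots,Z_{4r}$. Let $\mathcal L(k)$ be the space of functions with a pole of order at most $k$ at $\infty$ and no other pole. We use two standard facts. A nonzero member of $\mathcal L(k)$ has at most $k$ zeros. By Riemann–Roch, arbitrary values at $s$ rational places other than $\infty$ can be interpolated in $\mathcal L(s+2g)$.

*The encoding.* Fix $A\subset K$ of size $p/8$. Divide each row into cells of $\lambda$ bits, indexed by $A^4$, and read the bits of $q$ in each cell as an element of $F$. Let $Q_i\in F[y_1,\dots,y_4]$ be the polynomial of degree less than $p/8$ in each variable that takes the values of row $i$ on $A^4$. Its total degree is less than $p/2$.

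Interpolating each coefficient across the rows, by a fixed linear map, gives a polynomial
$$Q(\,\cdot\,;y)=\sum_e\gamma_e\,y^e,\qquad \gamma_e\in\mathcal L(r+2g),$$
of total degree less than $p/2$ in $y$, such that $Q(X_i;y)=Q_i(y)$ for all $i$.

By the Gilbert–Varshamov bound there is a code $F\to\{\pm1\}^{6\lambda}$ of relative distance at least $1/4$. The word $E(q)$ lists the values $Q(Z_j;u)$, for all $j\le4r$ and $u\in K^4$, each written in this code. Its length is
$$D=4r\cdot p^4\cdot6\lambda=72\cdot8^4\,m<2^{19}m.$$
The listed values depend $F$-linearly on the cells, so a stored matrix suffices to compute them.

*The window.* Assign the elements of $S$ to distinct rows by Lemma 5. Say that $s\in S$ is assigned to row $i(s)$, where it lies in the cell $y(s)\in A^4$. Choose $f\in\mathcal L(|S|+2g)^4$ with $f(X_{i(s)})=y(s)$ for all $s\in S$.

Let $1,\theta,\theta^2,\theta^3$ be a basis of $F$ over $K$. For each $j$ write
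$$f(Z_j)=u_0+\theta u_1+\theta^2u_2+\theta^3u_3,\qquad u_0,\dots,u_3\in K^4.$$
Choose independent vectors $v_1,v_2,v_3\in K^4$ whose span contains $u_1,u_2,u_3$, and let
$$H_j=u_0+Kv_1+Kv_2+Kv_3.$$
This is an affine hyperplane of $K^4$, and $f(Z_j)$ lies in $u_0+Fv_1+Fv_2+Fv_3$. The window $T_S$ consists of the positions that encode $Q(Z_j;u)$ for $j\le 4r$ and $u\in H_j$. It has size $D/p$ and does not depend on $q$.

*Robustness.* Suppose that $q$ and $q'$ differ at $s\in S$. Let $G=Q-Q'$ be the difference of their polynomials, and substitute $f$ for $y$ to obtain a function $\varphi=G(\,\cdot\,;f)$. The value $\varphi(X_{i(s)})$ is the difference between the two contents of a cell that holds $s$. Hence $\varphi\ne0$.

By (1) and $|S|\le r/p$, the pole of $\varphi$ has order at most
$$r+2g+\frac p2\,(|S|+2g)\le2r.$$
So $\varphi(Z_j)\neq0$ for at least half of the $4r$ indices $j$. For each such $j$, the polynomial
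$$(\mu_1,\mu_2,\mu_3)\longmapsto G(Z_j;\,u_0+\mu_1v_1+\mu_2v_2+\mu_3v_3)$$
is nonzero, because it takes the value $\varphi(Z_j)$ at a point of $F^3$. Its degree is less than $p/2$, so by the Schwartz–Zippel lemma it is nonzero on at least half of $K^3$.

Thus at least a quarter of the field elements in the window differ. Each of them differs in at least a quarter of its positions. ∎

### 2.2 The Sparse Case

Let $p$ be the largest power of two with $p\le(32\varepsilon)^{-2}$. Then $p=\Theta(\varepsilon^{-2})$, and $p\ge32$ for small $\varepsilon$. Suppose that the stored family $\mathcal F$ has at most $2^{m/p}$ sets, each of size at most $\delta m$.

For every $S\in\mathcal F$ and every $q'\supseteq S$, form the vector of $\{0,\pm1\}^D$ that equals $E(q')$ on $T_S$ and is zero elsewhere. Let $V$ be the set of these vectors. Each $S$ contributes at most $2^{D/p}$ distinct vectors, so
$$|V|\le N:=2^{\lceil(D+m)/p\rceil}=2^{O(\varepsilon^2m)}.$$
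All the vectors of $V$ have length $\sqrt{D/p}$. For a query $q$ there are two cases.

- If some $S\in\mathcal F$ is contained in $q$, then the choice $q'=q$ gives a vector $x\in V$ with $x\cdot E(q)=D/p$.
- If no $S\in\mathcal F$ is contained in $q$, then every $q'\supseteq S$ differs from $q$ on $S$. By Lemma 6, $x\cdot E(q)\le\frac78D/p$ for every $x\in V$.

Let $\tau$ be the power of two for which $\tau\sqrt{D/p}\in(1/2,1]$. The set $P=\tau V$ lies in the unit ball. We ask whether it meets the halfspace
$$\Big\{z:\ z\cdot E(q)\ge\frac{15}{16}\cdot\frac{\tau D}p\Big\}.$$
In the first case some point is inside, and in the second case all the points are outside. In both cases the points in question are at distance at least
$$\frac{\tau D}{16p\sqrt D}>\frac1{32\sqrt p}\ge\varepsilon$$
from the bounding hyperplane. An approximate emptiness query therefore returns the exact answer to the partial match query.

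For any $a>a(\varepsilon)$, this solves the sparse case with storage $m^{O(1)}2^{O(\varepsilon^2am)}$ and query time $2^{o(m)}$. The constant in the exponent $O(\varepsilon^2am)$ is absolute. A constant number of independent copies reduces the error probability to $1/10$.

### 2.3 The General Case

To make the stored sets small, we read a short description of part of the query. The argument is a variant of the protocol of Babai, Frankl and Simon [9] for disjointness under product distributions. Protocols of this kind were applied to partial match in [6].

**Lemma 7** *Let $0<\delta\le1/2$, $c\ge4\delta^{-5}$ and $n\le2^{m/c}$. Given at most $n$ subsets of $[m]$, one can build a random search tree of size $m^{O(1)}2^{2\delta m}$ in which each leaf holds at most $n$ sets, each of size at most $\delta m$. For every query $q$, with probability at least $19/20$, the search reaches in time $m^{O(1)}$ a leaf whose family has the same answer to $q$ as the original family.*

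*Proof.* Each node has a set $U$ of coordinates on which the query is known. A stored set $x$ is *live* at the node if $x\cap U\subseteq q$.

Sample $\lceil\delta m\rceil$ coordinates independently, and let the root branch on the values of $q$ at these coordinates. Put $k=\lceil\delta^{-1}\ln(20n)\rceil$. A set $x$ with $|x\setminus q|\ge k$ stays live with probability at most $e^{-\delta k}\le1/(20n)$. With probability at least $19/20$, then, every live set satisfies $|x\setminus q|<k$.

At any later node, suppose that some live set $x$ has $|x\setminus U|>\delta m$, and take the first one. The node has a child for each possible value of $x\setminus q$ of size less than $k$. At that child the query is known on $U\cup x$. If $|x\setminus q|\ge k$, the search fails.

If there is no such live set, the node is a leaf, and it holds the sets $x\setminus U$ for all live $x$. A stored set $x$ is contained in $q$ exactly when it is live at the leaf and $x\setminus U\subseteq q$. So the leaf gives the correct answer.

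Every step below the root adds more than $\delta m$ coordinates to $U$, so there are at most $1/\delta$ such steps on a path. For large $m$ we have $k/m\le1/(c\delta)\le\delta^4/4$. The binary entropy satisfies $H(y)\le2\sqrt y$, so each step has at most $2^{H(k/m)m}\le2^{\delta^2m}$ outcomes. There are thus at most $2^{2\delta m+1}$ leaves. The children of each node are kept in a trie. ∎

We can now prove Theorem 1(i). Take $p$, $B$ and $\delta$ as in Sections 2.1 and 2.2. Since $B\le p^5/1024$, we have
$$4\delta^{-5}\le p^{50}\le\varepsilon^{-100}\le c.$$
Pad the universe so that $m$ is the least multiple of $B$ with $m\ge c\log n$. Then $n\le2^{m/c}\le2^{m/p}$. Apply Lemma 7, and attach the structure of Section 2.2 to each leaf.

The error probability is at most $3/20$, and the query time is $2^{o(m)}=n^{o(1)}$. Because $\delta=O(\varepsilon^2)$ and $a\ge1$, the storage is
$$m^{O(1)}2^{2\delta m+O(\varepsilon^2am)}=n^{O(\varepsilon^2ac)}.$$
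Letting $a$ decrease to $a(\varepsilon)$ completes the proof.

The same instances give the near neighbor bound of Corollary 2. In the first case of Section 2.2, some vector of $V$ makes the angle $\theta_0=\arccos p^{-1/2}$ with $E(q)$. In the second case, all the angles are at least $\theta_0+p^{-1/2}/8$.

Map each vector to its signs with respect to $O(pm)$ random hyperplanes through the origin. Apply Hoeffding's inequality and a union bound over the at most $2^mN$ pairs $(x,q)$. Some choice of hyperplanes then makes every relative Hamming distance equal to the angle divided by $\pi$, to within $p^{-1/2}/100$. On the queries, which lie in $\{\pm1\}^D$, each hyperplane can be replaced by an equivalent one described by $D^{O(1)}$ bits.

Since $\frac1{8\pi}-\frac1{50}>\frac1{100}$, the distances in the two cases differ by a factor greater than $1+p^{-1/2}/100$. A near neighbor structure for the Hamming cube can therefore replace the emptiness structure, again with $p=\Theta(\varepsilon^{-2})$. On the cube, the $\ell_s$ distance is the $s$-th root of the Hamming distance, so the bound extends to $\ell_s$ with a constant depending on $s$.

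## 3 From Approximate Range Searching to Partial Match

We begin with the reduction of [14] to the Hamming cube. Write the query as $v\cdot x\ge t$, where $v$ is a unit vector. We may assume that $|t|\le1$, since otherwise the answer is trivial. Lift $x$ to $(x,1)$ and the query to $(v,-t)$. Both lifts have length at most $\sqrt2$.

Call a point *inner* if it lies in the halfspace and outside the fuzzy boundary. Call it *outer* if it lies in neither. The cosine between the lifts is at least $\varepsilon/2$ for an inner point, and at most $-\varepsilon/2$ for an outer one.

Put $\alpha=\varepsilon/7$. A random hyperplane through the origin gives the two lifts the same sign with probability at least $1/2+\alpha$ for an inner point, and at most $1/2-\alpha$ for an outer one. The slack between $\alpha$ and $\varepsilon/(2\pi)$ allows its coefficients to be rounded to $O(\log(d/\varepsilon))$ bits.

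Take $m=\lceil2\alpha^{-2}\ln(20n)\rceil$ independent hyperplanes, and let $\widehat x,\widehat q\in\{0,1\}^m$ record the signs. By Hoeffding's inequality, the following holds with probability at least $19/20$.

$(*)$ Every inner point agrees with $\widehat q$ on at least $(1+\alpha)m/2$ coordinates, and every outer point on at most $(1-\alpha)m/2$.

### 3.1 Emptiness

We write the hash tables of Indyk and Motwani [17] as a single partial match instance. Put
$$w=\Big\lceil\frac{\ln(80n)}{2\alpha}\Big\rceil,\qquad \beta=\Big(\frac{1+\alpha}2\Big)^w,\qquad J=\lceil3/\beta\rceil\le 4/\beta.$$
Draw $J$ independent sequences, each consisting of $w$ independent uniform coordinates. For every point $x$ and every sequence $I$, store the set $\{(i,\widehat x_i):i\in I\}$, which is a subset of $[m]\times\{0,1\}$. The query set is $\{(i,\widehat q_i):i\in[m]\}$.

Assume $(*)$. A given inner point fails to produce a match with probability at most $(1-\beta)^J\le e^{-3}<1/20$. The expected number of matches produced by outer points is at most
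$$nJ\Big(\frac{1-\alpha}2\Big)^w\le4ne^{-2\alpha w}\le\frac1{20}.$$
So the partial match answer is a valid emptiness answer with probability at least $17/20$.

The instance has $nJ=n^{O(1/\varepsilon)}$ sets, in a universe of size $2m=\Theta(\varepsilon^{-2}\log n)$. If $1/\varepsilon\ge Cc$, the number of sets is at most
$$N=2^{\lceil2m/c\rceil}=n^{O(1/(c\varepsilon^2))},$$
and $2m\le c\log N$. For any $b>b(c)$, a constant number of copies of a partial match structure solve this instance with error $1/10$, storage $O(N^b)$ and query time $n^{o(1)}$. This proves Theorem 1(ii).

### 3.2 Counting

Under $(*)$, a valid count is the number of points that agree with $\widehat q$ on a majority of the coordinates. We use the following theorem of Alman and Williams [4]. For every $\eta>0$ there is a random integer polynomial, of degree $O(\sqrt{m\log(1/\eta)})$, that equals the majority of any fixed $m$ bits with probability at least $1-\eta$.

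Take $\eta=1/(20n)$. For each point $x$, substitute its agreement bits, each of which is $\widehat q_i$ or $1-\widehat q_i$. Summing over the points gives a multilinear integer polynomial
$$\sum_S\kappa_S\prod_{i\in S}\widehat q_i$$
of degree $O(\varepsilon m)$. It equals the majority count with probability at least $19/20$.

Put $L=\lceil\log(n+1)\rceil$, and reduce the coefficients modulo $2^L$. For $0\le j<L$, let $\mathcal F_j$ consist of the sets $S$ for which bit $j$ of $\kappa_S$ is one. When the polynomial is correct, the count equals
$$\sum_j2^j\,\big|\{S\in\mathcal F_j:S\subseteq\widehat q\}\big|\pmod{2^L}.$$

Each family has at most $2^{H(O(\varepsilon))m}=2^{O(\sqrt\varepsilon\,m)}$ sets. If $1/\varepsilon\ge Cc^2$, this is at most $2^{\lceil m/c\rceil}=n^{O(1/(c\varepsilon^2))}$. Store each family in $O(\log L)$ independent counting structures and take the majority answer, so that all $L$ answers are correct with probability at least $9/10$. The total error is at most $1/5$, and Theorem 4 follows.

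## 4 Exact Range Searching in Fixed Dimension

To prove Theorem 3, we encode the query as a real polynomial of degree about $d/3$ in one variable, in such a way that a single value determines any given sparse set of bits. Testing that value is a halfspace condition in $\mathbb R^d$.

Neighborhoods of polynomial graphs were used for pointer machine lower bounds by Afshani and Cheng [2]. We obtain the polynomial by replacing the function field of Section 2 with a number field. In using number fields to reach constant dimension we follow Saha, Xu and Ye [22].

For an element $z$ of a totally real field of degree $\nu$, let $\|z\|$ be the root mean square of its $\nu$ conjugates.

**Lemma 8** *There is an absolute constant $\rho$ such that, for every power of two $\nu\ge2$, some totally real field of degree $\nu$ has the following properties. The prime $2$ splits completely. For every nonzero ideal $I$ of its ring of integers, each residue class modulo $I$ has a representative $z$ with $\|z\|\le\rho\,\mathrm N(I)^{1/\nu}$.*

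*Proof.* We use the Golod–Shafarevich criterion in the following form [23]. Let $\Sigma$ be a finite set of places of a number field, including the infinite ones. Let $t$ and $u$ be the 2-ranks of the $\Sigma$-class group and the $\Sigma$-unit group. If $t\ge2+2\sqrt{u+1}$, then the maximal unramified pro-2 extension in which $\Sigma$ splits completely is infinite.

Apply this to $\mathbb Q(\sqrt M)$, where $M$ is a product of twelve distinct primes congruent to $1$ modulo $8$. Let $\Sigma$ consist of the two real places and the two primes above $2$. Then $u=4$, and genus theory gives $t\ge8$. The resulting tower contains totally real fields of every degree $\nu=2^j\ge2$. They have root discriminant $\rho=\sqrt M$, and $2$ splits completely in them.

Embed $I$ as a lattice in $\mathbb R^\nu$ by its conjugates. The dual lattice is a fractional ideal of norm $(\mathrm N(I)\rho^\nu)^{-1}$. By the AM–GM inequality, its nonzero vectors have length at least $\sqrt\nu/(\rho\,\mathrm N(I)^{1/\nu})$.

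Banaszczyk's theorem [10] bounds the product of the covering radius of a lattice and the minimum length of its dual by $\nu/2$. So the covering radius of $I$ is at most $\sqrt\nu\,\rho\,\mathrm N(I)^{1/\nu}$. ∎

Put $\Delta=\lfloor d/3\rfloor$, $B=\Delta^2$ and $\delta=1/(100B^2)$. For large $d$ we have $4\delta^{-5}\le d^{21}\le c$ and $\delta\le1/d$. Pad $m$ as in Section 2.3. By Lemma 7 it suffices to treat at most $n\le2^{m/c}$ sets, each of size at most $\delta m$.

Take the $r=3m/B$ rows of Lemma 5, and a field from Lemma 8 with $r\le\nu<2r$. Let $\mathcal O$ be its ring of integers, and let $\mathfrak p_1,\dots,\mathfrak p_r$ be distinct primes above $2$. Thus $\mathcal O/\mathfrak p_i^{2\Delta}=\mathbb Z/2^{2\Delta}$.

Read row $i$ of the query as $\Delta$ cells $w_{i,0},\dots,w_{i,\Delta-1}$, each an integer in $[0,2^\Delta)$. Lagrange interpolation gives a polynomial $Q_i\in\mathbb Z[y]$ of degree less than $\Delta$ with
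$$Q_i(j)=(\Delta-1)!\,w_{i,j}\qquad(0\le j<\Delta).$$
By the Chinese remainder theorem and Lemma 8, there is a polynomial $Q=\sum_{e<\Delta}\gamma_ey^e$ over $\mathcal O$ such that
$$Q\equiv Q_i\pmod{\mathfrak p_i^{2\Delta}}\quad\text{for all }i,\qquad\quad \|\gamma_e\|\le\rho\,4^\Delta.$$
We fix in advance one representative $\gamma$ for each of the $2^{2\Delta r}$ tuples of residues.

Given a stored set $S$, assign its elements to distinct rows. Choose $f_S\in\mathcal O$ such that $f_S\equiv j\pmod{\mathfrak p_i^{2\Delta}}$ whenever an element is assigned to row $i$ and lies in cell $j$ of that row. Since $2\Delta|S|\le\nu$, Lemma 8 lets us take $\|f_S\|\le2\rho$.

Let $Q$ and $Q'$ encode two queries that differ on $S$. Modulo some $\mathfrak p_i^{2\Delta}$, the element $(Q-Q')(f_S)$ equals $(\Delta-1)!\,(w_{i,j}-w'_{i,j})$, where $w_{i,j}\neq w'_{i,j}$. Both factors have 2-adic valuation less than $\Delta$. Hence
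$$Q(f_S)\ne Q'(f_S). \tag{2}$$

We next bound the precision needed to detect this difference. Let $G=\sum_e g_ey^e$ be the encoding of a query, or the difference of two encodings. Letting $\sigma$ range over the real embeddings, the AM–GM inequality gives
$$\prod_\sigma\big(1+|\sigma(G(f_S))|\big)\le\prod_\sigma\Big(1+\sum_e|\sigma g_e|\Big)\big(1+|\sigma f_S|\big)^\Delta\le(1+2\Delta\rho4^\Delta)^\nu(1+2\rho)^{\Delta\nu}.$$
Let $W$ be the least power of two above the last expression. Then $W=2^{O(\Delta\nu)}=2^{O(m/d)}$, and $W\ge2^{2\Delta r}\ge n$.

From now on, fix one real embedding and regard the elements of $\mathcal O$ as real numbers. The numbers $|\gamma_e|$, $|f_S|^\Delta$ and $|Q(f_S)|$ are all at most $W$. A nonzero algebraic integer has norm at least one in absolute value, so distinct values $Q(f_S)$ and $Q'(f_S)$ differ by at least $1/W$. In particular, the set
$$Y_S=\{Q'(f_S):\ Q'\text{ encodes some }q'\supseteq S\}$$
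has at most $2W^2+1$ elements.

If $S\subseteq q$, then $(Q(f_S)-v)^2=0$ for some $v\in Y_S$. Otherwise (2) shows that $(Q(f_S)-v)^2\ge W^{-2}$ for all $v\in Y_S$. This square is the inner product of the point
$$\big(1,f_S,\dots,f_S^{2\Delta-2},\ \ v,vf_S,\dots,vf_S^{\Delta-1},\ \ v^2\big)\in\mathbb R^{3\Delta}\subseteq\mathbb R^d$$
with the query vector formed by the coefficients of $Q^2$, those of $-2Q$, and $1$. We store this point for every $S$ and every $v\in Y_S$. A table with at most $W$ entries gives each $\gamma_e$ to $O(\log W)$ bits from its residues, so the query vector can be approximated to that precision in time $m^{O(1)}$.

All the entries of both vectors are at most $\Delta W^2$ in absolute value. Multiply them by $W^5$, and replace each by an integer within distance one. The scaled inner product is either $0$ or at least $W^8$, and rounding changes it by $O(d^2W^7)<W^8/2$. So some stored set is contained in $q$ exactly when some stored point has inner product at most $W^8/2$ with the query vector.

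This is an exact halfspace emptiness query on at most $n(2W^2+1)\le W^8$ points, and all its integers are bounded by $W^8$. For any $h>h(d)$, it can be answered in time $n^{o(1)}$ with storage $O(W^{8h})=2^{O(hm/d)}$. Including the tree of Lemma 7, the total storage is $n^{O(hc/d)}$. This proves Theorem 3.
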